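# Global Convergence of MMD Descent for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum mean discrepancy (MMD) descent is easy to run from samples. For smooth kernels, however, its global convergence to a general target has been established only under assumptions on the trajectory that it produces. We remove these assumptions. We study MMD descent with a deep kernel whose feature map is the inverse of the current generator. For Gaussian and Matérn base kernels, we prove that the last iterate converges in KL divergence at an exponential rate that does not depend on the target, up to a barrier that vanishes with the lengthscale. The result holds in discrete time with one sample per step, and it requires no log-concavity, Poincaré inequality, positivity or connectedness. With noise injection, every distribution on a cube in $\mathbb R^d$ is learned to Wasserstein accuracy $\varepsilon$ in $(d/\varepsilon)^{O(d\log 2d)}$ steps, an exponent that is optimal up to the logarithm. A single lengthscale schedule gives almost sure convergence for all targets at finite initial KL divergence. We also prove that standard MMD descent, with fixed features, reaches any accuracy in total variation in polynomially many steps for every $C^2$ density on the torus. The main tool is a new entropy inequality across scales.

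## 1 Introduction

MMD descent moves a model distribution along the negative gradient of the MMD witness function (Arbel et al., 2019). The witness is an expectation of the kernel, so each step can be estimated from samples. The objective is not geodesically convex, and the main difficulty is to show that the descent reaches the target $\mathbb Q$.

The thesis of Chen (2026) presents two approaches to this difficulty. The first de-regularizes the kernel (Chen et al., 2025). It gives exponential convergence in KL divergence up to a barrier, if $\mathbb Q$ satisfies a Poincaré inequality and the density ratio stays regular along the trajectory. The second adapts the lengthscale (Kang et al., 2026) and assumes gradient dominance along the trajectory. The Sobolev-regularized flow of Tian et al. (2026) avoids the Poincaré inequality, but its rates need a source condition along the trajectory. None of these trajectory conditions can be checked before the algorithm is run.

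Guarantees without such conditions are known in special cases. The singular Coulomb kernel gives global convergence on the torus (Boufadène and Vialard, 2025; Chizat et al., 2026). Smoother Sobolev kernels give local convergence to smooth positive targets (Chizat et al., 2026). For the uniform target, Lin and Rigollet (2026) prove global weak convergence for a large class of smooth kernels. These results concern the continuous-time flow with exact expectations. The following question remains:

> *Can MMD descent with a standard kernel, run from samples, provably learn an arbitrary target?*

The thesis closes by asking how kernel features should be adapted, and what could be gained by letting distributions evolve. We use these two suggestions to answer the question above. We compare model and data in the latent space of the current generator, much as the change of variables in Chapter 3 of the thesis does for quadrature. In this space the model is always uniform, and it is the data that move.

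**Contributions.**

1. Theorem 4.1 is a non-asymptotic, last-iterate KL bound for this scheme. Its only assumption on the target is that the initial KL divergence is finite. Corollary 4.2 derives polynomial sample complexity in fixed dimension, including for singular targets.
2. Theorem 4.3 removes the barrier with a lengthscale schedule that does not depend on the target.
3. Theorem 4.4 gives a total variation guarantee for standard MMD descent with fixed features.

To our knowledge, these are the first rates for Gaussian-kernel MMD descent that hold for general targets without assumptions on the trajectory.

**Related work.** Learned features are used in practice by Li et al. (2017) and Galashov et al. (2025). Our scheme can also be read as a kernel version of the greedy normalizing flows of Tabak and Vanden-Eijnden (2010) and Tabak and Turner (2013). The idea of normalizing data by composing small local maps is theirs, and the former paper studies convergence through a limiting nonlinear diffusion.

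The entropy identity from which we start is also known. It appears in Lions and Mas-Gallic (2001), in the analysis of Stein variational descent (Liu, 2017), and in Lin and Rigollet (2026). It gives weak convergence of the encoded data. This is not enough for us, since weak closeness need not survive the passage through a deep generator.

As the lengthscale vanishes, the dynamics approach a porous medium equation (Lions and Mas-Gallic, 2001; Burger and Esposito, 2023). Javanmard et al. (2020) use this limit for concave targets, and Carrillo et al. (2025) give a Wasserstein rate in one dimension. We do not pass to this limit, and we use no regularity theory for it.

## 2 Background

**Notation.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform distribution $\mathbb U$. Write $|z|\le\sqrt d/2$ for the distance from $z$ to the origin. Norms and unlabelled integrals are taken with respect to $\mathbb U$, and we identify distributions with their densities. Set

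$$H(\nu)=\mathrm{KL}(\nu\|\mathbb U),\qquad I(\nu)=4\|\nabla\sqrt\nu\|_2^2 .$$

The heat semigroup is $P_rg(z)=\mathbb E\,g(z+\sqrt{2r}\,\xi)$, where $\xi\sim\mathcal N(0,\mathrm{Id}_d)$. Its kernel is denoted by $\theta_r$.

**MMD descent.** For a kernel $\kappa(z-z')$ on $\mathbb T^d$, the witness function between $\mathbb P$ and $\mathbb Q$ is $f=\kappa*(\mathbb P-\mathbb Q)$. One step of MMD descent replaces $\mathbb P$ by $(\mathrm{Id}-\gamma\nabla f)_\#\mathbb P$.

**Assumption 2.1 (Kernel and step size).** The kernel is $\kappa=\phi*\phi$, where $\phi\in W_2^1(\mathbb T^d)$ is an even probability density. For some *resolution* $\eta\in(0,1]$,

$$\|\phi\,\mathbf 1_{\{|z|>\delta\}}\|_2\le\delta,\qquad \delta:=(\eta/\sqrt d)^3 .$$

The step size satisfies $0<\gamma\le\eta^2/(40L^3)$, where $L:=1+\|\nabla\phi\|_2^2$.

The periodized Gaussian kernel $\kappa=\theta_{\ell^2/2}$ has resolution $\eta$ whenever its lengthscale satisfies $\ell\le\eta^6/(4d^4)$, and then $L\le2\ell^{-d-2}$. Periodized Matérn kernels of smoothness greater than $1$ satisfy the same bounds with different constants. Both facts are proved in Lemma B.3.

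## 3 MMD Descent with Learned Features

Let $\mathcal X$ be the data space. Fix a bimeasurable injection $\Psi_0:\mathcal X\to\mathbb T^d$ whose image has full measure. On $\mathcal X=[0,1)^d$ we can take the identity. On $\mathcal X=\mathbb R^d$ we can apply the standard normal distribution function to each coordinate, which makes the initial model $\mathcal N(0,\mathrm{Id}_d)$.

At iteration $n$ we hold a feature map $\Psi_n$, a generator $G_n=\Psi_n^{-1}$ and a model $\mathbb P_n=(G_n)_\#\mathbb U$. We use the deep kernel

$$k_n(x,y)=\kappa\big(\Psi_n(x)-\Psi_n(y)\big).$$

The mean embedding of $\mathbb P_n$ under $k_n$ is the constant $1$. Hence the witness function between $\mathbb P_n$ and $\mathbb Q$ is $f_n\circ\Psi_n$, where

$$f_n=1-\kappa*\nu_n,\qquad \nu_n:=(\Psi_n)_\#\mathbb Q .$$

A fresh sample $Y_n\sim\mathbb Q$ gives the unbiased estimate $\hat f_n=1-\kappa(\cdot-\Psi_n(Y_n))$. We then take a backward Euler step of MMD descent in feature coordinates: the particle $G_n(z)$ moves to $G_n(z')$, where $z'=z-\gamma\nabla\hat f_n(z')$. Written in terms of the features, this update is explicit.

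**Algorithm 3.1 (MMD descent with learned features).** For $n=0,1,\dots$, draw $Y_n\sim\mathbb Q$ independently of the past and set

$$S_n(z)=z-\gamma\nabla\kappa\big(z-\Psi_n(Y_n)\big),\qquad \Psi_{n+1}=S_n\circ\Psi_n,\qquad G_{n+1}=G_n\circ S_n^{-1}.$$

Each $S_n$ differs from the identity by a contraction. It is therefore a diffeomorphism, and it can be inverted by fixed-point iteration. Running $n$ steps costs $\mathcal O(n^2)$ evaluations of $\nabla\kappa$. Since the KL divergence is invariant under bijections,

$$\mathrm{KL}(\mathbb Q\|\mathbb P_n)=H(\nu_n).\tag{1}$$

## 4 Theoretical Results

Throughout, we use the exponent $\alpha$ and the probability measure $w_\eta$ on scales given by

$$\alpha=\frac1{13\log(2ed)},\qquad w_\eta(\mathrm dr)=\alpha\eta^\alpha r^{-1-\alpha}\mathbf 1_{\{r\ge\eta\}}\,\mathrm dr .$$

Direct integration gives

$$\int\min(1,r^\beta)\,w_\eta(\mathrm dr)\le2\eta^\alpha\qquad\text{for all }\beta\ge1/6 .\tag{2}$$

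### 4.1 Near-global convergence

**Theorem 4.1 (Near-global convergence for every target).** Suppose Assumption 2.1 holds and $H_0:=\mathrm{KL}(\mathbb Q\|\mathbb P_0)<\infty$. Then, for every $n$ and with $T=n\gamma$, Algorithm 3.1 satisfies

$$\mathbb E\,\mathrm{KL}(\mathbb Q\|\mathbb P_n)\le e^{-4\pi^2T}H_0+\Omega(\eta)+2\eta\,(1+T+H_0),$$

where

$$\Omega(\eta):=\int\big[H(\nu_0)-H(P_r\nu_0)\big]\,w_\eta(\mathrm dr).$$

We always have $\Omega(\eta)\to0$ as $\eta\to0$. If $I_0:=I(\nu_0)$ is finite, then $\Omega(\eta)\le2(H_0+I_0)\eta^\alpha$.

The proof is in Section A.3. The bound has the same form as the near-global convergence results in Chapter 4 of Chen (2026). Here, however, the rate involves no Poincaré constant of the target, and the barrier involves no unknown property of the iterates. The target may vanish on open sets, and its support may be disconnected.

**Corollary 4.2 (Sample complexity).** Use the Gaussian kernel and let $\varepsilon\in(0,1/2]$. There is a universal constant $C$ such that the following hold.

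(i) Suppose $1+H_0+I_0\le B$. There are $\ell,\gamma,n$, depending only on $d,B,\varepsilon$, such that

$$n\le(B/\varepsilon)^{Cd\log(2d)},\qquad \mathbb E\,\mathrm{KL}(\mathbb Q\|\mathbb P_n)\le\varepsilon .$$

(ii) Let $\mathbb Q$ be any probability measure on $[1/4,3/4]^d$, and let $\Psi_0$ be the identity. Add independent $\mathcal N(0,\frac{\varepsilon^2}{36d}\mathrm{Id}_d)$ noise to each sample, modulo $1$. There are $\ell,\gamma,n$, depending only on $d,\varepsilon$, such that

$$n\le(d/\varepsilon)^{Cd\log(2d)},\qquad \mathbb E\,W_1(\mathbb P_n,\mathbb Q)\le\varepsilon .$$

The proof is in Section A.4. Part (ii) covers atoms and unions of manifolds, such as the three-ring target in the experiments of Chen (2026).

**Remark (Optimality).** For $d\ge3$, any estimator needs at least $c_d\,\varepsilon^{-d}$ samples to achieve the guarantee in (ii) (Singh and Póczos, 2018). Our exponent is therefore optimal up to a factor $\mathcal O(\log d)$.

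### 4.2 Global convergence with adaptive lengthscale

**Theorem 4.3 (Global convergence).** There is a deterministic sequence of Gaussian lengthscales and step sizes, depending only on $d$, with the following property. For every $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P_0)<\infty$, Algorithm 3.1 run with this sequence satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P_n)\to0$ almost surely.

The proof is in Section A.5. The schedule shrinks the lengthscale very sharply between phases, and it is not meant as a practical recommendation.

### 4.3 MMD descent with fixed features

We next consider standard stochastic MMD descent on $\mathbb T^d$. Starting from $\mathbb P_0=\mathbb U$, it draws fresh samples $X_n\sim\mathbb P_n$ and $Y_n\sim\mathbb Q$, and sets

$$\mathbb P_{n+1}=\big(\mathrm{Id}-\gamma\nabla\kappa(\cdot-X_n)+\gamma\nabla\kappa(\cdot-Y_n)\big)_\#\mathbb P_n .\tag{3}$$

**Theorem 4.4 (Fixed features).** Suppose Assumption 2.1 holds. Let $\mathbb Q$ have a $C^2$ density $\rho$ such that $\rho$, $|\nabla\rho|$ and $\|\nabla^2\rho\|_{\mathrm{op}}$ are bounded by $A$. If $T=n\gamma\ge1$, then scheme (3) satisfies

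$$\mathbb E\,\|\mathbb P_n-\mathbb Q\|_1^2\le C(dA)^C\big(T^{-1/6}+T\eta^\alpha\big),$$

where $C$ is a universal constant.

The proof is in Section A.6. With the Gaussian kernel, total variation error $\varepsilon\le1/2$ is thus reached in $(dA/\varepsilon)^{\mathcal O(d\log 2d)}$ steps.

**Remark (Effect of learning the features).** Theorem 4.1 decays exponentially in $T$, and it depends on the target only through its entropy and Fisher information. For product targets these grow linearly in $d$, whereas $A$ typically grows exponentially. This compares upper bounds only. We prove no lower bound for fixed features.

### 4.4 Outline of the proofs

Write $u=\phi*\nu_n$. On average, Algorithm 3.1 lowers $H(\nu_n)$ at the rate $\|\nabla u\|_2^2$. This rate only sees structure that the kernel resolves. The descent could therefore stir the data into filaments finer than the kernel, and then stall at a large KL divergence. To rule this out, we track the *unresolved entropy*

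$$R(\nu)=\int\big[H(\nu)-H(K_r*\nu)\big]\,w_\eta(\mathrm dr)\ge0,\qquad K_r:=P_r\phi .$$

Along the porous medium equation $\partial_tu=\nabla\cdot(u\nabla u)$, the entropy $H(u)$ falls at rate $\|\nabla u\|_2^2$. The smoothed entropy $H(P_ru)$ falls at rate

$$F_r(u):=\int u\,\nabla u\cdot\nabla P_r\log P_ru .$$

Our main inequality says that, on average over scales, the smoothed entropy falls no faster than the entropy itself.

**Proposition 4.5 (Entropy inequality across scales).** For every probability density $u\in W_2^1(\mathbb T^d)$ and every $\eta>0$,

$$\int F_r(u)\,w_\eta(\mathrm dr)\le\|\nabla u\|_2^2 .$$

This makes $R$ almost non-increasing. We state the one-step estimate in a form that covers both algorithms.

**Proposition 4.6 (Descent lemma).** Suppose Assumption 2.1 holds. Let $\nu,\rho$ be probability measures with $H(\nu)<\infty$, and let $\hat\nu,\hat\rho$ be random probability measures with means $\nu,\rho$. Set

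$$\nu'=\big(\mathrm{Id}-\gamma\nabla\kappa*(\hat\nu-\hat\rho)\big)_\#\nu,\qquad u=\phi*\nu,\qquad p=\phi*\rho,\qquad D=\|\nabla u\|_2^2 .$$

Then

$$\mathbb E H(\nu')\le H(\nu)-\gamma D+\gamma\int\nabla u\cdot\nabla p+\gamma\eta,\tag{4}$$

$$\mathbb E R(\nu')\le R(\nu)+\gamma\eta(1+D)+\gamma\int Z_r\,w_\eta(\mathrm dr),\tag{5}$$

where

$$Z_r=\int\nabla u\cdot\nabla p-\int\nabla\varphi_r\cdot\nabla(\kappa*\rho)\,\mathrm d\nu,\qquad \varphi_r=K_r*\log P_ru .$$

For Algorithm 3.1 we have $\rho=\hat\rho=\mathbb U$, so $\nabla p=0$ and $Z_r=0$. Theorem 4.1 then follows from the Poincaré inequality for $\mathbb U$ and a discrete Grönwall argument.

## 5 Conclusion

We have shown that MMD descent with Gaussian or Matérn kernels learns arbitrary targets from samples, with no assumption on its trajectory. Our analysis has three limitations. It requires a small lengthscale, so it does not explain the success of large lengthscales in high dimension. Its constants are not optimized, and we have not evaluated the scheme empirically. Finally, we do not know whether the factor $\log(2d)$ in Corollary 4.2 can be removed.

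## Appendix A: Proofs

### A.1 Proof of Proposition 4.5

Write $u_a=P_au$ and $\mathcal D(a)=\|\nabla u_a\|_2^2$. We have $\mathcal D'(a)=-2\|\Delta u_a\|_2^2$, and $\|\Delta u_a\|_2$ is non-increasing in $a$. Hence

$$2(r-a)\|\Delta u_r\|_2^2\le\mathcal D(a)-\mathcal D(r),\qquad 0\le a\le r.\tag{6}$$

In the first two steps we assume that $u$ is smooth and positive.

*Step One.* We prove the dimension-free bound

$$F_r(u)\le\mathcal D(r)+9\big(\mathcal D(0)-\mathcal D(r)\big).\tag{7}$$

Put

$$s=\nabla\log u_r,\qquad V=P_r(u^2)-u_r^2,\qquad V'=P_r|\nabla u|^2-|\nabla u_r|^2 .$$

Both $V$ and $V'$ are nonnegative, and $\int V'=\mathcal D(0)-\mathcal D(r)$. Young's and Jensen's inequalities give

$$F_r(u)\le\tfrac12\mathcal D(0)+\tfrac12\int P_r(u^2)|s|^2=\tfrac12\mathcal D(0)+\tfrac12\mathcal D(r)+\tfrac12\int V|s|^2 .\tag{8}$$

Fix $z$, and set $g(\xi)=u(z+\sqrt{2r}\,\xi)$ and $m=\mathbb E[\xi g]/\mathbb Eg=\sqrt{2r}\,s(z)$. By Jensen's inequality and then Cauchy–Schwarz,

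$$e^{|m|^2/2}\le\frac{\mathbb E[g\,e^{m\cdot\xi/2}]}{\mathbb Eg}\le\frac{(\mathbb Eg^2)^{1/2}}{\mathbb Eg}\,e^{|m|^2/4}.$$

Therefore

$$r|s|^2\le\log(1+V/u_r^2).\tag{9}$$

Next, apply Jensen's inequality under the law with weight $g^2/\mathbb Eg^2$, and then the Gaussian log-Sobolev inequality (Gross, 1975):

$$\mathbb Eg^2\,\log\frac{\mathbb Eg^2}{(\mathbb Eg)^2}\le\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le2\,\mathbb E|\nabla g|^2=4rP_r|\nabla u|^2 .$$

Together with (9), this gives $P_r(u^2)|s|^2\le4P_r|\nabla u|^2$, that is,

$$V|s|^2\le4V'+3u_r^2|s|^2 .$$

At points where $V\ge6u_r^2$, it follows that $V|s|^2\le8V'$. At all other points, (9) gives $r|s|^2\le\log7<2$. There the Gaussian Poincaré inequality $V\le2r(V'+|\nabla u_r|^2)$ yields

$$V|s|^2\le4V'+2r|\nabla u_r|^4/u_r^2 .$$

Integrating, and using Lemma B.1(iii) and (6), we obtain

$$\int V|s|^2\le8\big(\mathcal D(0)-\mathcal D(r)\big)+18r\|\Delta u_r\|_2^2\le17\big(\mathcal D(0)-\mathcal D(r)\big).$$

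Substituting into (8) proves (7).

*Step Two.* We show that $\mathcal D(0)$ in (7) can be replaced by a smoothed quantity. Let

$$h=\frac r{2d},\qquad\overline{\mathcal D}(h)=\frac1h\int_0^h\mathcal D(a)\,\mathrm da,\qquad q=-\Delta\log u_r .$$

Integration by parts gives $F_r(u)=\frac12\int q\,P_r(u^2)$. Since $\partial_aP_{r-a}(u_a^2)=-2P_{r-a}|\nabla u_a|^2$,

$$F_r(u)=F_{r-h}(u_h)+\int_0^h\!\!\int q\,P_{r-a}|\nabla u_a|^2\,\mathrm dz\,\mathrm da .$$

The function $P_{r-a}|\nabla u_a|^2-|\nabla u_r|^2$ is nonnegative and has integral $\mathcal D(a)-\mathcal D(r)$. By Lemma B.1, we have $q\le d/(2r)$ and $\int q|\nabla u_r|^2\le6\|\Delta u_r\|_2^2$. The double integral is therefore at most

$$6h\|\Delta u_r\|_2^2+\tfrac14\big(\overline{\mathcal D}(h)-\mathcal D(r)\big).$$

Since $h\le r-h$, inequality (6) bounds the first of these terms by $3(\mathcal D(h)-\mathcal D(r))$. Applying (7) to $F_{r-h}(u_h)$, and using $\mathcal D(h)\le\overline{\mathcal D}(h)$, we get

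$$F_r(u)\le\mathcal D(r)+13\big(\overline{\mathcal D}(h)-\mathcal D(r)\big).\tag{10}$$

To extend (10) to every density $u\in W_2^1$, apply it to $P_\tau u$ and let $\tau\to0$.

*Step Three.* Put $\Gamma(r)=\mathcal D(0)-\mathcal D(r)\ge0$. Then (10) reads

$$\mathcal D(0)-F_r(u)\ge13\int_0^1\Gamma\Big(\frac{tr}{2d}\Big)\,\mathrm dt-12\,\Gamma(r).$$

We finish by averaging, in the spirit of the hole-filling technique of Widman (1971). For $0<c\le1$, a change of variables gives $\int\Gamma(cr)\,w_\eta(\mathrm dr)\ge c^\alpha\int\Gamma\,\mathrm dw_\eta$. Hence

$$\mathcal D(0)-\int F_r(u)\,w_\eta(\mathrm dr)\ge\Big(\frac{13\,(2d)^{-\alpha}}{1+\alpha}-12\Big)\int\Gamma\,\mathrm dw_\eta .$$

The right-hand side is nonnegative, because $(2d)^{-\alpha}/(1+\alpha)\ge(2ed)^{-\alpha}=e^{-1/13}\ge12/13$. ∎

### A.2 Proof of Proposition 4.6

Let $g=\kappa*(\hat\nu-\hat\rho)$. The Fourier series of $\kappa$ shows that $\kappa\in C^2$, with $|\nabla\kappa|\le L$ and $\|\nabla^2\kappa\|_F\le L$. Thus $|\nabla g|$ and $\|\nabla^2g\|_F$ are at most $2L$.

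We use the change-of-variables formula and the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. They give

$$H(\nu')=H(\nu)-\int\log\det(\mathrm{Id}-\gamma\nabla^2g)\,\mathrm d\nu\le H(\nu)+\gamma\int\Delta g\,\mathrm d\nu+4\gamma^2L^2 .\tag{11}$$

Now $\mathbb E\int\Delta g\,\mathrm d\nu=-\int\nabla u\cdot\nabla(u-p)$ and $4\gamma L^2\le\eta$. This proves (4).

Fix $r\ge\eta$. We have $H(K_r*\nu)=\int\varphi_r\,\mathrm d\nu$. Nonnegativity of the KL divergence gives $H(K_r*\nu')\ge\int\varphi_r\,\mathrm d\nu'$. By Lemma B.1(i), $\nabla^2\varphi_r\succeq-\mathrm{Id}/(2r)$. A Taylor expansion therefore yields

$$H(K_r*\nu)-\mathbb EH(K_r*\nu')\le\gamma\int\nabla\varphi_r\cdot\nabla\kappa*(\nu-\rho)\,\mathrm d\nu+\gamma^2L^2/\eta .\tag{12}$$

Let $b=\nabla P_r\log P_ru$, so that $\nabla\varphi_r=\phi*b$. By Lemma B.1(ii), both fields are Lipschitz with constant $\Lambda=d/(32\eta^2)$. Lemma B.2 then gives

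$$\|\phi*(\nu\nabla\varphi_r)-ub\|_2\le4\sqrt d\,\Lambda\delta\,\|u\|_2=\tfrac\eta8\|u\|_2 .$$

The Poincaré inequality gives $\|u\|_2^2\le1+D$, so

$$\int\nabla\varphi_r\cdot\nabla(\kappa*\nu)\,\mathrm d\nu=\int\nabla u\cdot\phi*(\nu\nabla\varphi_r)\le F_r(u)+\tfrac\eta8(1+D).$$

Integrate (12) against $w_\eta$ and add the expectation of (11). By Proposition 4.5, the average of $\gamma F_r(u)$ is absorbed by the term $-\gamma D$. The second-order terms add up to at most $5\gamma^2L^2/\eta\le\gamma\eta/8$. This proves (5). ∎

### A.3 Proof of Theorem 4.1

We first bound $R(\nu_0)$. Let $r\ge\eta$ and $q=P_r\nu_0$. Since $\phi$ is even, Lemmas B.1(i) and B.2 give

$$\phi*\log q\ge\log q-\frac1{4r}\int|z|^2\phi\ge\log q-\eta .$$

Hence $H(\phi*q)\ge\int(\phi*q)\log q\ge H(q)-\eta$. It follows that $R(\nu_0)\le\Omega(\eta)+\eta$.

Apply Proposition 4.6 conditionally on the past, with $\nu=\nu_j$, with $\hat\nu$ the point mass at $\Psi_j(Y_j)$, and with $\rho=\hat\rho=\mathbb U$. Write $H_j,R_j,D_j$ for the quantities associated with $\nu_j$. Summing (4) gives

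$$\gamma\sum_{j<n}\mathbb ED_j\le H_0+T\eta .$$

Summing (5) then gives, for all $j\le n$,

$$\mathbb ER_j\le\bar R:=\Omega(\eta)+\eta\,(1+2T+H_0).$$

With $u=\phi*\nu_j$, the Poincaré inequality on $\mathbb T^d$ yields

$$H_j-R_j=\int H(P_ru)\,w_\eta(\mathrm dr)\le H(u)\le\|u-1\|_2^2\le\frac{D_j}{4\pi^2}.$$

Substituting this into (4), we obtain

$$\mathbb EH_{j+1}\le(1-4\pi^2\gamma)\,\mathbb EH_j+4\pi^2\gamma\bar R+\gamma\eta .$$

Since $4\pi^2\gamma<1$, iteration gives $\mathbb EH_n\le e^{-4\pi^2T}H_0+\bar R+\eta$. By (1), this proves the main bound.

The integrand of $\Omega$ lies in $[0,H_0]$, and it tends to $0$ as $r\to0$ by lower semicontinuity of $H$. Since $w_\eta$ concentrates at $0$ as $\eta\to0$, we get $\Omega(\eta)\to0$. Finally, de Bruijn's identity and the convexity of $I$ give

$$H(\nu_0)-H(P_r\nu_0)=\int_0^rI(P_a\nu_0)\,\mathrm da\le rI_0 .$$

The integrand is thus at most $(H_0+I_0)\min(1,r)$, and (2) gives the last claim. ∎

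### A.4 Proof of Corollary 4.2

(i) Take

$$\eta=\Big(\frac\varepsilon{8B}\Big)^{1/\alpha},\qquad\ell=\frac{\eta^6}{4d^4},\qquad\gamma=\frac{\eta^2}{40L^3},\qquad n=\Big\lceil\frac{\log(B/\varepsilon)}\gamma\Big\rceil .$$

Each of the three terms in Theorem 4.1 is then at most $\varepsilon/4$. The bound on $n$ follows from $L\le2\ell^{-d-2}$ and $1/\alpha=13\log(2ed)$.

(ii) The algorithm sees the target $P_a\mathbb Q$, where $2a=\varepsilon^2/(36d)$. In the torus metric, $W_1(P_a\mathbb Q,\mathbb Q)\le\sqrt{2ad}=\varepsilon/6$. Lemma B.1(i) gives

$$I(P_a\mathbb Q)=\int P_a\mathbb Q\,(-\Delta\log P_a\mathbb Q)\le\frac d{2a},\qquad H(P_a\mathbb Q)\le\log\theta_a(0)\le\frac da .$$

Apply (i) with $B=1+3d/(2a)$ and accuracy $\varepsilon^2/(9d)$. The torus has diameter $\sqrt d/2$, so Pinsker's inequality gives $\mathbb EW_1(\mathbb P_n,P_a\mathbb Q)\le\varepsilon/6$. The total error in the torus metric is at most $\varepsilon/3$. The claim follows, because the Euclidean distance between a point of $[0,1)^d$ and a point of $[1/4,3/4]^d$ is at most three times their torus distance. ∎

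### A.5 Proof of Theorem 4.3

Let $(q_m)_{m\ge1}$ enumerate the densities proportional to $e^t$, where $t$ is a real trigonometric polynomial with rational coefficients. Put $e_m=\mathrm{KL}(\nu_0\|q_m)$. The Donsker–Varadhan formula

$$H(\nu_0)=\sup_{t\in C(\mathbb T^d)}\Big\{\int t\,\mathrm d\nu_0-\log\int e^t\Big\}$$

shows that $\inf_me_m=0$.

We build the schedule in finite phases. Suppose phases $1,\dots,j-1$ have been fixed, and let $S$ be the composition of their layers. The derivatives of $S$ and $S^{-1}$ up to order three have bounds that do not depend on the samples. Hence there is a constant $C_j$, independent of $\mathbb Q$, such that for all $m\le j$ the density $q=S_\#q_m$ satisfies $|\log q|\le C_j$ and $|\Delta\log q|\le C_j$.

Phase $j$ starts from $\nu=S_\#\nu_0$, and $\mathrm{KL}(\nu\|q)=e_m$. Therefore $H(\nu)\le e_m+C_j$, and

$$H(\nu)-H(P_r\nu)\le e_m+\int(\log q-P_r\log q)\,\mathrm d\nu\le e_m+2C_j\min(1,r).$$

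Run this phase for time $T_j$ at resolution $\eta_j$. Apply Theorem 4.1 conditionally on the earlier phases. For every $m\le j$, the expected KL divergence at the end of the phase is at most

$$4e_m+\Big[C_je^{-4\pi^2T_j}+4C_j\eta_j^\alpha+2\eta_j(1+T_j+C_j)\Big].$$

Choose $T_j$, and then $\eta_j$, so that the bracket is at most $2^{-j}$. Then choose a lengthscale and step size that satisfy Assumption 2.1, with $T_j/\gamma$ an integer. The expected KL divergence at the ends of the phases now tends to $0$.

We also have $\sum_jT_j\eta_j<\infty$. By (4), $H(\nu_n)$ plus the sum of $\gamma\eta$ over all steps from $n$ onwards is a nonnegative supermartingale. So $H(\nu_n)$ converges almost surely, and by Fatou's lemma its limit is $0$. ∎

### A.6 Proof of Theorem 4.4

In this proof, $\lesssim$ hides a factor $C(dA)^C$. Note that $A\ge1$. We apply Proposition 4.6 with $\nu=\mathbb P_j$, taking $\hat\nu$ and $\hat\rho$ to be the point masses at $X_j$ and $Y_j$. Since $\int\nabla u\cdot\nabla p\le(D+A^2)/2$ and $H(\mathbb P_0)=0$, summing (4) gives

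$$\frac1n\sum_{j<n}\mathbb ED_j\lesssim1 .\tag{13}$$

*Step One: the unresolved entropy stays small.* The field $v=\nabla(\kappa*\rho)$ is bounded by $A$ and is $A$-Lipschitz. Write $u_r=P_ru$ and $s=\nabla\log u_r$. Then

$$\int\nabla\varphi_r\cdot v\,\mathrm d\nu=\iint K_r(z-y)\,s(z)\cdot v(y)\,\nu(\mathrm dy)\,\mathrm dz .$$

This shows that $|Z_r|\le2A\sqrt D$ for all $r$.

For a better bound at small $r$, note that $\int|z|^2K_r\lesssim r$ for $r\ge\eta$, by Lemma B.2. By Cauchy–Schwarz, replacing $v(y)$ with $v(z)$ changes the double integral by $\lesssim\sqrt{rI(u_r)}$. After this replacement it equals $\int\nabla u\cdot K_r*\nabla p$, which differs from $\int\nabla u\cdot\nabla p$ by $\lesssim\sqrt{rD}$.

Apply Jensen's inequality to the formula $\sqrt{2r}\,s=\mathbb E[\xi g]/\mathbb Eg$ from Section A.1. This gives $\int u_r|s|^4\le\mathbb E|\xi|^4/(4r^2)$. Hölder's inequality then yields

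$$I(u_r)\le\|\nabla u_r\|_1^{2/3}\Big(\int u_r|s|^4\Big)^{1/3}\lesssim D^{1/3}r^{-2/3}.$$

Altogether, $|Z_r|\lesssim\min(1,r^{1/6})(1+D)$. Since $R(\mathbb P_0)=0$, inequalities (2), (5) and (13) give

$$\mathbb ER(\mathbb P_n)\lesssim T\eta^\alpha .\tag{14}$$

*Step Two: the MMD becomes small.* Put

$$\sigma=u-p,\qquad f=\phi*\sigma,\qquad M=\|\sigma\|_2^2=\mathrm{MMD}^2(\nu,\mathbb Q),\qquad J=\int|\nabla f|^2\,\mathrm d\nu .$$

One step changes $M$ by $2\int f\,\mathrm d(\nu'-\nu)+\|\phi*(\nu'-\nu)\|_2^2$. Each point moves by at most $2\gamma L$. Moreover, $\|\nabla^2f\|_F\le2L$ and $\|\nabla\phi\|_2^2\le L$. The second-order terms thus add up to at most $12\gamma^2L^3\le\gamma\eta$, and

$$\mathbb EM_{j+1}\le\mathbb EM_j-2\gamma\,\mathbb EJ_j+\gamma\eta .$$

Since $M_0\le A$, it follows that

$$\frac1n\sum_{j<n}\mathbb EJ_j\lesssim\frac1T+\eta,\qquad\mathbb EM_n\le\frac1n\sum_{j<n}\mathbb EM_j+T\eta .\tag{15}$$

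We now bound $M$ in terms of $J$. Let $\Xi$ be any measurable vector field with $|\Xi|\le1$. The field $b=P_\eta\Xi$ is bounded by $1$ and is $\eta^{-1/2}$-Lipschitz. Also,

$$\int\nabla\sigma\cdot\phi*(\nu b)=\int b\cdot\nabla f\,\mathrm d\nu\le\sqrt J .$$

Applying Lemma B.2 and taking the supremum over $\Xi$ gives

$$\|P_\eta(u\nabla\sigma)\|_1\lesssim\sqrt J+\eta(1+D).$$

Write $\sigma_\eta=P_\eta\sigma$. Cauchy–Schwarz and the Gaussian Poincaré inequality give

$$\|P_\eta(u\nabla\sigma)-u_\eta\nabla\sigma_\eta\|_1\le\sqrt{2\eta D}\,\|\nabla\sigma\|_2 .$$

Therefore

$$\Theta:=\|u_\eta\nabla\sigma_\eta\|_1\lesssim\sqrt J+\sqrt\eta\,(1+D).$$

Let $\psi=(\sigma_\eta)_+^2$, with mean $\bar\psi$, and let $a=\|(\sigma_\eta)_+\|_1=\|(\sigma_\eta)_-\|_1\le1$. Since $(\sigma_\eta)_+\le u_\eta$, we have

$$\|\psi-\bar\psi\|_1\le\tfrac{\sqrt d}2\|\nabla\psi\|_1\le\sqrt d\,\Theta .$$

We use this bound twice.

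- Since $(\sigma_\eta)_-\le A$, the function $\psi$ vanishes on a set of measure at least $a/A$. Also $\bar\psi\ge a^2$. Hence $a^3\le A\sqrt d\,\Theta$.
- By Markov's inequality, $\psi\le4a^2$ on a set of measure at least $1/2$. Hence $\bar\psi\le4a^2+2\sqrt d\,\Theta$.

Consequently,

$$M\le\|\sigma_\eta\|_2^2+2\eta\|\nabla\sigma\|_2^2\le\bar\psi+Aa+2\eta\|\nabla\sigma\|_2^2\lesssim\Theta+\Theta^{1/3}+\eta(1+D).$$

Average over $j<n$ and take expectations. By Jensen's inequality, (13) and (15),

$$\mathbb EM_n\lesssim T^{-1/6}+T\eta^{1/6}.\tag{16}$$

*Step Three: total variation.* For every $r$, we have the identity

$$\Delta_r:=H(\nu)-H(K_r*\nu)=\int K_r(y)\,\mathrm{KL}\big(\nu(\cdot-y)\,\|\,K_r*\nu\big)\,\mathrm dy .$$

Apply Pinsker's inequality to two independent shifts $y,y'\sim K_r$. Since $y'-y\sim K_r*K_r$, the triangle inequality gives

$$\|\nu-K_r*K_r*\nu\|_1\le2\sqrt{2\Delta_r}.$$

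We also have $\|K_r*K_r*(\nu-\rho)\|_1\le\sqrt M$ and $\|K_r*K_r*\rho-\rho\|_1\lesssim\min(1,\sqrt r)$. Add these three bounds, square the result and integrate against $w_\eta$. By (2),

$$\|\nu-\rho\|_1^2\lesssim R(\nu)+M+\eta^\alpha .$$

The theorem follows from (14), (16) and $\alpha\le1/6$. ∎

## Appendix B: Auxiliary Results

The Hessian bound in part (i) of the next lemma is the flat matrix form of the estimate of Li and Yau (1986). Part (iii) is an inequality of the type studied by Bernis (1996).

**Lemma B.1.** Let $\nu$ be a probability measure on $\mathbb T^d$, and let $r>0$.

(i) $\nabla^2\log P_r\nu\succeq-\mathrm{Id}/(2r)$, and $P_r\nu\le\theta_r(0)\le\big(1+(4\pi r)^{-1/2}\big)^d$.

(ii) The field $\nabla P_r\log P_r\nu$ is Lipschitz with constant $d/(32r^2)$.

(iii) For every smooth $g>0$,

$$\int\frac{|\nabla g|^4}{g^2}\le9\|\Delta g\|_2^2,\qquad\int|\nabla g|^2(-\Delta\log g)\le6\|\Delta g\|_2^2 .$$

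*Proof.* (i) Lift $\nu$ periodically to $\mathbb R^d$. Then $\log P_r\nu(z)+|z|^2/(4r)$ is the logarithm of a Laplace transform, and is therefore convex. The kernel $\theta_r$ is largest at $0$, because its Fourier coefficients are positive. The bound on $\theta_r(0)$ follows by comparing the Gaussian sum with an integral in each coordinate.

(ii) Pair the terms $m$ and $-m$ in $\theta_r(z)=(4\pi r)^{-d/2}\sum_{m\in\mathbb Z^d}e^{-|z+m|^2/(4r)}$. This gives $\theta_r(z)\ge e^{-|z|^2/(4r)}\theta_r(0)$. So $\psi=\log P_r\nu$ lies within $d/(32r)$ of a constant $c$. For a unit vector $e$,

$$\partial_e^2P_r\psi(z)=\frac1{2r}\,\mathbb E\Big[\big((\xi\cdot e)^2-1\big)\big(\psi(z+\sqrt{2r}\,\xi)-c\big)\Big],$$

which has modulus at most $d/(32r^2)$.

(iii) Let $Y=\big\||\nabla g|^2/g\big\|_2$. On the torus, $\int\|\nabla^2g\|_F^2=\|\Delta g\|_2^2$. Integration by parts gives

$$Y^2=\int\frac{|\nabla g|^2\Delta g+2\,\nabla g^\top\nabla^2g\,\nabla g}g\le3Y\|\Delta g\|_2 .$$

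Likewise,

$$\int|\nabla g|^2(-\Delta\log g)=2\int\frac{\nabla g^\top\nabla^2g\,\nabla g}g\le2Y\|\Delta g\|_2 .\qquad∎$$

**Lemma B.2.** Suppose Assumption 2.1 holds. Then $\int|z|^2\phi\le2\eta^3$. Moreover, if $b$ is a $\Lambda$-Lipschitz vector field, $\nu$ is a probability measure and $u=\phi*\nu$, then

$$\|\phi*b-b\|_\infty\le2\sqrt d\,\Lambda\delta,\qquad\|\phi*(\nu b)-ub\|_2\le2\sqrt d\,\Lambda\delta\,\|u\|_2 .$$

*Proof.* Let $\tilde\phi=\phi\,\mathbf 1_{\{|z|>\delta\}}$. Then $\|\tilde\phi\|_1\le\|\tilde\phi\|_2\le\delta$, so $\int|z|^2\phi\le\delta^2+d\delta/4\le2\eta^3$. We also have $|z|\phi\le\delta\phi+\frac{\sqrt d}2\tilde\phi$, and integrating this gives the bound on $\phi*b-b$. Convolving it with $\nu$ gives

$$|\phi*(\nu b)-ub|\le\Lambda\big(\delta u+\tfrac{\sqrt d}2\,\tilde\phi*\nu\big).$$

The last bound follows from $\|\tilde\phi*\nu\|_2\le\delta$ and $\|u\|_2\ge1$. ∎

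**Lemma B.3.** The Gaussian kernel $\theta_{\ell^2/2}$ has resolution $\eta$ if $\ell\le\eta^6/(4d^4)$, and then $L\le2\ell^{-d-2}$. The Matérn kernel with Fourier coefficients $(1+\ell^2|\omega|^2)^{-s}$, where $\omega\in2\pi\mathbb Z^d$ and $s>d/2+1$, has resolution $\eta$ if $\ell\le c_{d,s}\eta^6$, and then $L\le C_{d,s}\ell^{-d-2}$.

*Proof.* In the Gaussian case, $\phi=\theta_\tau$ with $\tau=\ell^2/4$. Since $\ell\le1/4$, Lemma B.1(i) gives $\theta_\tau(0)\le\ell^{-d}$. Hence

$$L=1+\sum_\omega|\omega|^2e^{-2\tau|\omega|^2}\le1+\frac{\theta_\tau(0)}{e\tau}\le2\ell^{-d-2}.$$

Next, $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$ and $\delta^2\ge4d\ell$. Markov's inequality therefore gives

$$\|\phi\,\mathbf 1_{\{|z|>\delta\}}\|_2^2\le\ell^{-d}\,2^{d/2}e^{-\delta^2/(2\ell^2)}\le\big(\sqrt2\,e^{-2/\ell}/\ell\big)^d\le\ell^d\le\delta^2 .$$

In the Matérn case, $\phi$ is the periodization of $\ell^{-d}B_s(\cdot/\ell)$. Here $B_s$ is the Bessel kernel of order $s$, an even probability density with $B_s(x)\le C_{d,s}e^{-|x|/2}$ for $|x|\ge1$. It follows that $\phi\le\sqrt\ell$ on $\{|z|>\sqrt\ell\}$ once $\ell\le c_{d,s}$. The resolution condition then holds as soon as $\sqrt\ell\le\delta$. The bound on $L$ follows by summing the Fourier series. ∎
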